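\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mgf}{\mathsf{mgf}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\Den}{\mathsf{Denoise}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Stable Sampling from an Inexact Score\\ with Subpolynomially Many Queries}
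\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many evaluations of an estimated score are needed to sample a distribution on $\R^d$ that is $L$-smooth and satisfies a log-Sobolev inequality with constant $\alpha$. Yang and Wibisono showed that if the estimator is Lipschitz and its error has a finite Moment Generating Function (MGF), then the Inexact Langevin Algorithm reaches Kullback-Leibler (KL) divergence $O(\eps_\mgf^2/\alpha)+\delta$ with about $d\kappa^2/\delta$ evaluations, where $\kappa=L/\alpha$. We prove that $\kappa\,(d\kappa/\delta)^{o(1)}$ evaluations suffice, up to a logarithm of the initial divergence. The estimator may be any measurable vector field: it need not be continuous or a gradient, and its error may be unbounded. The guarantee is stable in time, and its error floor $(1+o(1))\eps_\mgf^2/\alpha$ is within a factor $2+o(1)$ of the best possible for any algorithm. The dimension exponent of sampling, recently shown to be zero for exact gradients, therefore remains zero under the MGF assumption, whose standard weakenings are known to make sampling impossible. For Lipschitz estimators that are accurate only in $L^2$, we obtain a subpolynomial cost from a warm start.
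\end{abstract}

\section{Introduction}

In score-based generative modeling, a sampler sees the target distribution $\nu$ only through an estimate of a score function. The estimate is fitted to data, so it is reliable where $\nu$ has mass and can be poor elsewhere. Two questions follow. How accurate must the estimate be, and how many times must it be evaluated?

For an estimate of the single score $\nabla\log\nu$, the first question has a satisfactory answer. Yang and Wibisono~\cite{YW22} proved that a sub-Gaussian tail for the error under $\nu$, which they call the Moment Generating Function (MGF) error assumption, is sufficient when $\nu$ satisfies a log-Sobolev inequality (LSI). Gu, Tian, Yang and Zhu~\cite{GTYZ26} proved that no algorithm succeeds under the standard weakenings of this assumption. On the second question there is a large gap. The bound of~\cite{YW22} is linear in the dimension $d$, whereas $d^{o(1)}$ evaluations of the \emph{exact} score are now known to suffice~\cite{Ope26,GYH26}. There is a reason to suspect that the gap is real: high-order integrators take long trial steps, and such steps end in regions where the estimate can be wrong by order $\sqrt d$. In this paper we close the gap.

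\subsection{Related work}

Langevin algorithms with inaccurate gradients were analyzed in~\cite{DK19} under error bounds that must hold along the run of the algorithm. When the error is controlled only in $L^2(\nu)$, Langevin algorithms succeed over a bounded time horizon from a warm or data-based start, at a cost polynomial in $d$~\cite{LLT22,KV23}, and they can fail from a cold start~\cite{CCSW26}. Under the MGF assumption, \cite[Theorem~2]{YW22} bounds the KL divergence along the Inexact Langevin Algorithm (ILA) for a Lipschitz estimator. That bound is \emph{stable}, meaning that it does not grow with the running time. To our knowledge it gives the best query complexity available under this assumption. Other fast samplers use different oracles. The one in~\cite{CCDR26} needs unbiased stochastic gradients at every point, and the one in~\cite{GCS26} needs Lipschitz score estimates along a diffusion process.

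With exact gradients, the proximal sampler~\cite{LST21,CCSW22} attains dimension dependence $d^{1/2}$~\cite{FYC23}. Chen, Chewi, Lu and Zhang~\cite{CCLZ26} obtained $d^{1/6}$ by combining Gaussian smoothing with Picard iteration. OpenAI~\cite{Ope26} then obtained $d^{o(1)}$ for well-conditioned log-concave targets, and Guo et al.~\cite{GYH26} extended this to targets satisfying LSI or a Poincar\'e inequality. These theorems assume an exact oracle.

Our construction takes its overall design from~\cite{Ope26}: smoothed scores are computed up to a prescribed Gaussian noise, using a transport flow, a centering flow, high-order quadrature and recursion. The derivative bound in Lemma~\ref{lem:deriv} is also theirs in substance; see also~\cite[Lemma~4.3]{CCLZ26}. We prove everything we need from that design. The new requirement is that each query must be close in KL divergence to a posterior of $\nu$, to a degree matching its influence on the output. We meet it with an explicit centering identity, finite differences taken only along measure-preserving flows, and a conditional form of the MGF error.

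\subsection{Contributions}

We study an inexact version of the proximal sampler, which we call the Inexact Proximal Algorithm (IPA). Table~\ref{tab:summary} compares it with earlier work. Our results are the following.

\begin{table}[t]
\caption{Number of score evaluations needed to reach accuracy $\delta$ above the error floor, omitting logarithms. The row for ILA takes the Lipschitz constant of the estimator to be $O(L)$.}
\label{tab:summary}
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|}
\hline
Score & Evaluations & Reference\\
\hline
exact & $d^{o(1)}$ for fixed $\kappa,\delta$ & \cite{Ope26,GYH26}\\
Lipschitz, MGF error with $r=9/\alpha$ & $d\kappa^2/\delta$ & \cite{YW22} (ILA)\\
measurable, MGF error with $r=1/\alpha$ & $\kappa\,(d\kappa/\delta)^{o(1)}$ & Theorem~\ref{thm:main}\\
Lipschitz, $L^2$ error, warm start & $\kappa\,(d\kappa/\delta)^{o(1)}$ & Theorem~\ref{thm:l2}\\
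\hline
\end{tabular}
\end{center}
\end{table}

\begin{enumerate}
\item Under LSI, smoothness of the target and the MGF assumption, we prove a stable KL bound with subpolynomial cost in both dimension and accuracy; see Theorem~\ref{thm:main}. No regularity of the estimator is needed. The error floor is optimal up to a factor arbitrarily close to $2$; see Proposition~\ref{prop:floor}.

\item We show that one step of the reverse heat flow can be simulated from \emph{any} starting point, to any polynomial order in the step size, using only the estimate of the unsmoothed score; see Theorem~\ref{thm:denoise}. The score error enters only through its conditional MGF, and is amplified by a factor $1+o(1)$.

\item For Lipschitz estimators with small $L^2$ error, we prove a subpolynomial bound from a warm start under a Poincar\'e inequality; see Theorem~\ref{thm:l2}.
\end{enumerate}

\section{Problem setting}

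The target is a probability density $\nu\propto e^{-f}$ on $\R^d$, with score $s_\nu=-\nabla f$. Let $X_0\sim\nu$, and let $X_u=X_0+W_u$ for an independent standard Brownian motion $W$. We write $\nu_u=\nu*\N(0,uI_d)$ for the law of $X_u$ and $s_u=\nabla\log\nu_u$ for its score, so that $s_0=s_\nu$. For $0\le v<u$, the law of $X_v$ given $X_u=y$ is
\[
\nu^y_{v|u}(x)\propto \nu_v(x)\exp\Big(-\frac{|x-y|^2}{2(u-v)}\Big).
\]

\subsection{Sampling with exact denoising}

Given a step size $h>0$, consider the Markov chain that draws $x\sim\nu^{y_k}_{h/2|h}$ and sets $y_{k+1}=x+\sqrt{h/2}\,z_k$, with $z_k\sim\N(0,I_d)$. This is the proximal sampler for $\nu_{h/2}$, and the stationary law of $y_k$ is $\nu_h$. Further denoising steps turn a sample of $\nu_h$ into a sample of $\nu$.

\subsection{Sampling with inexact score function}

Suppose we can only evaluate a measurable map $s\colon\R^d\to\R^d$. We will build from $s$ a randomized procedure $\Den_u(y)$ whose output has law close to $\nu^y_{u/2|u}$. IPA starts from $x_0\sim\rho_0$, draws $y_0\sim\N(x_0,hI_d)$, and iterates
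\begin{equation}\label{eq:ipa}
y_{k+1}=\Den_h(y_k)+\sqrt{h/2}\,z_k. \qquad\textbf{(IPA)}
\end{equation}
Its \emph{output stage} applies $\Den_u$ to $y_k$ successively for $u=h,h/2,\dots,2^{-K+1}h$, and then adds independent $\N(0,2^{-K}hI_d)$ noise. For $k\ge1$ we denote by $\rho_k$ the law of the output after $k$ iterations.

The \emph{cost} of a procedure is the total number of evaluations of $s$, draws from $\N(0,I_d)$, and linear combinations of two vectors with precomputed scalar coefficients. Our procedures use no other operations, and their costs are deterministic.

\subsection{Notations and definitions}

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|U\|=(\E|U|^2)^{1/2}$ when $U$ is random. The KL divergence is $H_\nu(\rho)=\int\rho\log(\rho/\nu)$, and $W_2$ is the quadratic Wasserstein distance. Inside $H$ and $W_2$, a random vector stands for its law.

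\begin{definition}[Local MGF error]
For $r>0$, $u\ge0$ and $y\in\R^d$, let
\[
\eps_u(y)^2=\frac1r\log\E\big[\exp\big(r|s(X_0)-s_\nu(X_0)|^2\big)\,\big|\,X_u=y\big].
\]
\end{definition}
In particular $\eps_0=|s-s_\nu|$. Discretization errors will be measured against the scale
\[
D_u(y)=\sqrt d+|s_u(y)|.
\]

\subsection{Assumptions}

We use three of the four assumptions of~\cite[Theorem~2]{YW22}.

\begin{assumption}[LSI]\label{as:lsi}
There is $\alpha>0$ such that $H_\nu(\rho)\le\frac1{2\alpha}\E_\rho|\nabla\log(\rho/\nu)|^2$ for every $\rho$.
\end{assumption}

\begin{assumption}[$L$-smoothness]\label{as:smooth}
The true score $s_\nu$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[MGF error]\label{as:mgf}
For a specified $r>0$,
\[
\eps_\mgf^2=\frac1r\log\E_\nu\exp\big(r|s-s_\nu|^2\big)<\infty.
\]
\end{assumption}

We set $\kappa=L/\alpha\ge1$. The quantity $\eps_\mgf$ is nondecreasing in $r$, so a smaller $r$ is a weaker assumption.

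\section{Main results}

\subsection{Convergence of IPA under MGF error}

\begin{theorem}[Convergence of KL divergence for IPA]\label{thm:main}
For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. Let Assumptions~\ref{as:lsi}--\ref{as:mgf} hold with $r=1/\alpha$. Let $\delta\in(0,1)$ and $M=C_\gamma(d\kappa/\delta)^\gamma$. There is an implementation of IPA, depending only on $(d,\alpha,L,\delta,\gamma)$, with step size $h\ge1/(ML)$, in which each iteration and the output stage cost at most $M$, such that for every $\rho_0$ and every $k\ge1$,
\[
H_\nu(\rho_k)\le 2e^{-\alpha hk/5}H_\nu(\rho_0)+(1+\gamma)\frac{\eps_\mgf^2}{\alpha}+\delta .
\]
\end{theorem}

Applying the theorem with $\gamma/3$ and $\delta/2$ gives the following complexity bound.

\begin{corollary}\label{cor:cost}
Under the assumptions of Theorem~\ref{thm:main}, IPA reaches $H_\nu(\rho_k)\le(1+\gamma)\eps_\mgf^2/\alpha+\delta$ at total cost
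\[
O_\gamma\Big(\kappa\,(d\kappa/\delta)^\gamma\,\log\big(2+H_\nu(\rho_0)\big)\Big).
\]
\end{corollary}

The assumption on the tail of the error cannot be weakened by more than a constant: by~\cite{GTYZ26}, no algorithm works in general when $r<1/(18\alpha)$. The error floor is also nearly the best possible, by a standard two-point argument.

\begin{proposition}\label{prop:floor}
Let $\alpha,\eps>0$. For any algorithm with unlimited access to $s$, there is an instance with $L=\alpha$ and $\eps_\mgf=\eps$ for every $r$ on which its output law $\rho$ satisfies $H_\nu(\rho)\ge\eps^2/(2\alpha)$.
\end{proposition}
\begin{proof}
Take $s(x)=-\alpha x$ and $\nu_\pm=\N(\pm m,\alpha^{-1}I_d)$ with $|m|=\eps/\alpha$. The algorithm has the same output law $\rho$ on both instances, and $\frac12H_{\nu_+}(\rho)+\frac12H_{\nu_-}(\rho)=H_{\N(0,\alpha^{-1}I_d)}(\rho)+\frac\alpha2|m|^2$.
\end{proof}

The next example shows why an algorithm for exact gradients cannot be expected to work unchanged with $s$.

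\begin{example}[The estimator need only be accurate on a thin shell]\label{ex:shell}
Let $\nu=\N(0,I_d)$ and $b\ge1$. Let $s$ be any measurable map with
\[
|s(x)+x|\le\tfrac12\Big(\big||x|-\sqrt d\,\big|-b\Big)_+ .
\]
Gaussian concentration gives $\eps_\mgf^2\le2e^{-(b-1)^2/2}$ for $r=1$, in every dimension. Now let $x\sim\nu$ be a perfect sample, and consider a trial point $x+\tau z$ with $z\sim\N(0,I_d)$. For fixed $b$ and $d^{-1/4}\ll\tau\le1$, the error of $s$ at this point can be of order $\tau^2\sqrt d$, in an arbitrary direction.
\end{example}

We outline the proof of Theorem~\ref{thm:main} here. The details are in Appendix~\ref{app:main}.

\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
Rescale so that $L=1$. The main work is the following local statement, which uses no isoperimetry.

\begin{theorem}[Denoising to arbitrary order]\label{thm:denoise}
For every $p\ge1$ and $\zeta\in(0,1)$ there is $h_0\in(0,\frac1{32}]$ with the following property. For all $0<u\le h\le h_0$ there is a procedure $\Den_u$ of cost at most $h^{-\zeta}$, depending only on $(u,h,p,\zeta)$, such that for every $d$, every $1$-smooth $\nu$, every measurable $s$, every $r\ge1$ and every $y\in\R^d$, the law $\hat\nu$ of $\Den_u(y)$ satisfies
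\[
W_2\big(\hat\nu,\nu^y_{u/2|u}\big)\le\frac u2\,\cE_u(y),\qquad\text{where}\quad \cE_u(y)=(1+\zeta)\,\eps_u(y)+h^pD_u(y).
\]
Moreover, the KL divergence between $\hat\nu$ and $\nu^y_{u/2|u}$ is at most $\frac32u\,\cE_u(y)^2$ in both directions.
\end{theorem}

Let $H_k=H_{\nu_h}(y_k)$. Exact denoising would decrease $H_k$ by about $\frac{\alpha h}2H_k$. By Theorem~\ref{thm:denoise}, inexact denoising adds at most $\frac h4\E\,\cE_h(y_k)^2$. The Donsker-Varadhan change of measure used in~\cite{YW22} applies equally to the local error, and gives $\E\,\eps_h(y_k)^2\le\eps_\mgf^2+\alpha H_k$. Hence, up to small terms,
\[
H_{k+1}\le\Big(1-\frac{\alpha h}4\Big)H_k+\frac h4\eps_\mgf^2+O(dh^{2p+1}).
\]
Since $p$ is arbitrary, the last term is negligible already for $h\asymp(d\kappa/\delta)^{-\gamma}$.
\end{proof}

\subsection{Application to Lipschitz estimators with $L^2$ error}

Score matching controls $\eps_2^2=\E_\nu|s-s_\nu|^2$. If $s$ is Lipschitz, its local MGF error is comparable to its local $L^2$ error, even when Assumption~\ref{as:mgf} fails. Theorem~\ref{thm:denoise} therefore also gives the following bound, which we prove in Appendix~\ref{app:l2}.

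\begin{theorem}[$L^2$ error from a warm start]\label{thm:l2}
Assume that $\mathrm{Var}_\nu(g)\le\alpha^{-1}\E_\nu|\nabla g|^2$ for all smooth $g$, that $s_\nu$ and $s$ are both $L$-Lipschitz, and that $\rho_0\le B\nu$. For all $\gamma,\delta\in(0,1)$, IPA can be run at total cost $O_\gamma\big(\kappa(d\kappa B/\delta)^\gamma\big)$ so that
\[
\mathrm{TV}(\rho_k,\nu)\le\delta+C\,\eps_2\sqrt{\frac{B\log(2B/\delta)}{\alpha}},
\]
where $C$ is an absolute constant.
\end{theorem}

\section{Computing the smoothed score up to Gaussian noise}\label{sec:routine}

The reverse heat flow is driven by the smoothed score $s_u(y)=\E[s_\nu(X_0)\mid X_u=y]$. Monte Carlo averaging would need polynomially many evaluations to compute it accurately. Following~\cite{Ope26}, we aim only to compute it up to an added Gaussian, which can later be counted as part of the noise of the sampler. The argument $y$ will itself be known only up to an added Gaussian.

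In this section $L=1$ and $r\ge1$. The output noise $\sigma$ is a large parameter. We write $o(1)$ for a quantity that tends to zero as $\sigma\to\infty$. It may depend on the order $\omega$ below, but not on $d,\nu,s,r,u,y$ or the input.

\begin{definition}[Score routine]\label{def:routine}
A score routine of order $\omega\ge0$ is a family of procedures $\mathsf M_{u,\sigma}$ of cost $\sigma^{o(1)}$, defined for all sufficiently large $\sigma$ and all $0<u\le\sigma^{-2}$, together with numbers $a(\sigma)\in[\sigma^{-o(1)},1]$, with the following property. For every $y\in\R^d$ and every random input $\hat Y$ with $W_2\big(\hat Y,\N(y,a(\sigma)^2uI_d)\big)\le\sqrt u\,\Delta$,
\begin{equation}\label{eq:routine}
W_2\big(\mathsf M_{u,\sigma}(\hat Y),\,\N(s_u(y),\sigma^2I_d)\big)\le(1+o(1))\,\eps_u(y)+\sigma^{o(1)}\big(\sigma^{-\omega}D_u(y)+\Delta\big).
\end{equation}
The procedure receives $\hat Y$ and has access to $s$. It is not given $y$, $\nu$ or $r$.
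\end{definition}

\begin{proposition}\label{prop:routine}
There is a score routine of order $0$. If there is one of order $\omega$, then there is one of order $\omega+\frac1{2\omega+4}$. Consequently there are score routines of arbitrarily large order.
\end{proposition}

Proposition~\ref{prop:routine} and Theorem~\ref{thm:denoise} are proved together in Appendices~\ref{app:flows} and~\ref{app:routine}.

\begin{proof}[Proof sketch of Proposition~\ref{prop:routine}]
We denoise from $y$ through the levels $u,u/2,u/4,\dots$ and evaluate $s$ at the final point. At each level we add a correction that makes the increment of the martingale $s_v(X_v)$ Gaussian. The correction comes from an exact identity along a flow, equation~\eqref{eq:center}, and it involves derivatives of $s_v$.

We express every one of these derivatives as a derivative along a flow that preserves the posteriors $\nu^y_{v|u}$. After discretization, both the denoising step and the correction are determined by a finite system of equations whose unknown points have \emph{exactly} the laws $\nu^y_{v|u}$. The local MGF error at such points is at most $\eps_u(y)$ in mean square.

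We solve the system by Picard iteration, using the routine of order $\omega$. The first iterates are atypical, and the oracle may be wrong there by order $\sqrt d$, as in Example~\ref{ex:shell}. The term $\Delta$ in~\eqref{eq:routine} says that this extra error is proportional to the distance from the solution, so the iteration still contracts. Finally, the old routine enters the correction with total weight $\sigma^{-1/(2\omega+4)+o(1)}$, which raises the order.
\end{proof}

\section{Conclusion and discussion}

We have shown that MGF error does not change the dimension exponent of sampling under LSI. One algorithm attains subpolynomial cost, a stable KL bound and a nearly optimal error floor, for an arbitrary measurable estimator.

The constants $C_\gamma$ produced by the proof are very large, so this is a result about complexity and we do not propose IPA for practical use. The dependence on accuracy is $\delta^{-o(1)}$. We do not know whether a cost polylogarithmic in $d/\delta$ is possible, nor whether the dependence on $\kappa$ can be improved under MGF error. Our discretization estimates are in $L^2$, so a guarantee in R\'enyi divergence would require further work.

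\appendix

\section{Review of known results and basic estimates}\label{app:review}

The change of variables $x\mapsto\sqrt L\,x$ preserves $\kappa$, KL divergence, total variation, $\eps_2^2/\alpha$, and $\eps_\mgf^2/\alpha$ with $r=1/\alpha$. Throughout the appendices we therefore take $L=1$. We also assume $r\ge1$ and $u\le\frac14$.

\begin{fact}[See \cite{BGL14,VW19}]\label{fact:standard}
\begin{enumerate}
\item[(a)] $\E_\rho g\le\log\E_\pi e^g+H_\pi(\rho)$ for measurable $g\ge0$ (Donsker-Varadhan).
\item[(b)] An $m$-strongly log-concave law satisfies LSI and the Poincar\'e inequality with constant $m$. If $\pi$ satisfies LSI with constant $m$, then $W_2(\rho,\pi)^2\le\frac2mH_\pi(\rho)$.
\item[(c)] If $\nu$ satisfies LSI or the Poincar\'e inequality with constant $\alpha$, then $\nu_u$ satisfies the same inequality with constant $\alpha/(1+\alpha u)$.
\item[(d)] If $\nu$ is $1$-smooth, then $\E_{\nu_u}|s_u|^2\le\E_\nu|s_\nu|^2\le d$, and the constant $\alpha$ in (c) is at most $1$.
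\end{enumerate}
\end{fact}

\begin{fact}[{\cite[proof of Theorem~3, and Theorem~4]{CCSW22}}]\label{fact:prox}
Let $\pi_\eta=\pi*\N(0,\eta I_d)$, and let $\mathsf R$ be the kernel $\mathsf R(y,dx)\propto\pi(dx)\,e^{-|x-y|^2/(2\eta)}$. If $\pi$ satisfies LSI with constant $m$, then $H_\pi(\rho\mathsf R)\le H_{\pi_\eta}(\rho)/(1+m\eta)$. If $\pi$ satisfies the Poincar\'e inequality with constant $m$, then adding $\N(0,\eta I_d)$ noise and applying $\mathsf R$ contracts the $\chi^2$ divergence to $\pi$ by the factor $(1+m\eta)^{-2}$.
\end{fact}

\begin{lemma}[Change of measure]\label{lem:dv}
For every law $\rho$, every $y$ and $0\le v<u$,
\[
\E_\rho\,\eps_v^2\le\eps_u(y)^2+\frac1rH_{\nu^y_{v|u}}(\rho),\qquad \E_\rho\,\eps_u^2\le\eps_\mgf^2+\frac1rH_{\nu_u}(\rho).
\]
\end{lemma}
\begin{proof}
The Markov property gives $\E[e^{r\eps_v(X_v)^2}\mid X_u=y]=e^{r\eps_u(y)^2}$ and $\E e^{r\eps_u(X_u)^2}=e^{r\eps_\mgf^2}$. Apply Fact~\ref{fact:standard}(a).
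\end{proof}

The posterior $\nu^y_{0|u}$ is $\frac1{2u}$-strongly log-concave. Under it, $s_\nu$ has mean $s_u(y)$ and $x$ has mean $y+us_u(y)$. By the Poincar\'e inequality, each has total variance at most $2ud$. Conditional Jensen's inequality then gives, for $X\sim\nu^y_{v|u}$,
\begin{equation}\label{eq:moments}
\|s_v(X)-s_u(y)\|\le\sqrt{2ud},\qquad \|D_v(X)\|\le(1+2\sqrt u)\,D_u(y).
\end{equation}

The proof of the next lemma is the Appell polynomial argument used in~\cite{Ope26}.

\begin{lemma}[Derivatives of the smoothed score]\label{lem:deriv}
For $0<v\le\frac14$, $k\ge1$ and $w,y\in\R^d$,
\[
|\nabla^k\langle w,s_v\rangle(y)|\le k!\,2^{(k+1)/2}\,v^{-(k-1)/2}\,|w|.
\]
In particular, $s_v$ and $D_v$ are $2$-Lipschitz.
\end{lemma}
\begin{proof}
Let $X\sim\nu^y_{0|v}$, let $e_\xi(x)=e^{\langle\xi,x\rangle}/\E e^{\langle\xi,X\rangle}$, and let $A_k=\nabla_\xi^ke_\xi|_{\xi=0}$. Then $A_0=1$, and $\E A_k(X)=0$ for $k\ge1$. Let $T$ be a symmetric $k$-tensor with slices $T_1,\dots,T_d$. Since $\nabla_xe_\xi=\xi e_\xi$, we have $\partial_i\langle T,A_k\rangle=k\langle T_i,A_{k-1}\rangle$. The Poincar\'e inequality and induction on $k$ give $\|\langle T,A_k(X)\rangle\|\le k!(2v)^{k/2}|T|$.

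Now $s_v(y+v\xi)=\E[s_\nu(X)e_\xi(X)]$. Therefore
\[
v^k\big\langle T,\nabla^k\langle w,s_v\rangle(y)\big\rangle=\mathrm{Cov}\big(\langle w,s_\nu(X)\rangle,\langle T,A_k(X)\rangle\big)\le\sqrt{2v}\,|w|\cdot k!(2v)^{k/2}|T|.\qedhere
\]
\end{proof}

Every evaluation of $s$ in our algorithm is of the form analyzed in the next lemma.

\begin{lemma}[A single query]\label{lem:query}
Suppose $\|\hat Y-y\|\le\sqrt u\,R$, and let $q=\hat Y+\sqrt u\,z$ with an independent $z\sim\N(0,I_d)$. Then
\[
H_{\nu^y_{0|u}}(q)^{1/2}\le2R+3\sqrt u\,D_u(y),\qquad \|s(q)-s_u(y)\|\le\eps_u(y)+3R+6\sqrt u\,D_u(y).
\]
\end{lemma}
\begin{proof}
Write $D=D_u(y)$. We have $|s_\nu(y)-s_u(y)|\le\E[|X_0-y|\mid X_u=y]\le u|s_u(y)|+\sqrt{2ud}$. Hence
\begin{equation}\label{eq:query}
\|s_\nu(q)-s_u(y)\|\le\sqrt u\,(R+3D).
\end{equation}
Given $\hat Y$, the gradient of the logarithm of the ratio of $\N(\hat Y,uI_d)$ to $\nu^y_{0|u}$ is $(\hat Y-y)/u-s_\nu$. By convexity of KL divergence and LSI for $\nu^y_{0|u}$,
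\[
H_{\nu^y_{0|u}}(q)^{1/2}\le\sqrt u\,\big\|(\hat Y-y)/u-s_\nu(q)\big\|\le R+\sqrt u\,\big(D+\sqrt u(R+3D)\big)\le2R+3\sqrt u\,D.
\]
Lemma~\ref{lem:dv} with $v=0$ now gives $\|s(q)-s_\nu(q)\|\le\eps_u(y)+2R+3\sqrt u\,D$. Add~\eqref{eq:query}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}, given Theorem~\ref{thm:denoise}]
Here $r=1/\alpha\ge1$. Apply Theorem~\ref{thm:denoise} with $\zeta=\gamma/100$ and $p=\lceil1/\gamma\rceil$. Take $h=c_\gamma(\alpha\delta/d)^\gamma$, where $c_\gamma>0$ is small enough that
\[
h\le\min(h_0,\zeta),\qquad h^{2p}\le\frac{\zeta^2\alpha^2\delta}{64\,d}.
\]
Take $K=\lceil2p\log_2(1/h)\rceil$. An iteration and the output stage each cost $O_\gamma(1/h)$, as required. Put $F=\eps_\mgf^2/\alpha+\zeta\delta$.

\medskip\noindent\emph{The mean local error.}
Let $u\le h$, let $\rho$ be any law, and let $H=H_{\nu_u}(\rho)$. Since $D_u$ is $2$-Lipschitz, Fact~\ref{fact:standard} gives
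\[
\E_\rho D_u^2\le\big(2\sqrt d+2W_2(\rho,\nu_u)\big)^2\le8d+32H/\alpha .
\]
By the choice of $h$,
\begin{equation}\label{eq:meanD}
h^{2p}\,\E_\rho D_u^2\le\tfrac12\zeta^2\alpha(\delta+H).
\end{equation}
Young's inequality gives $\cE_u^2\le(1+\zeta)^3\eps_u^2+\frac2\zeta h^{2p}D_u^2$. With Lemma~\ref{lem:dv} we obtain
\begin{equation}\label{eq:meanE}
\E_\rho\,\cE_u^2\le(1+5\zeta)\,\alpha\,(H+F).
\end{equation}

\noindent\emph{One iteration.}
Let $H_k=H_{\nu_h}(y_k)$. By data processing, $H_0\le H_\nu(\rho_0)$. Given $y_k$, couple $\hat X=\Den_h(y_k)$ optimally with $X\sim\nu^{y_k}_{h/2|h}$. Fact~\ref{fact:prox} with $\pi=\nu_{h/2}$ and $\eta=h/2$ gives
\[
H_{\nu_{h/2}}(X)\le\frac{1+\alpha h/2}{1+\alpha h}\,H_k\le\Big(1-(1-\zeta)\frac{\alpha h}2\Big)H_k .
\]
We next use the shifted chain rule of~\cite{AC23}. Compare the pair $(X,y_{k+1})$ with the pair $(X_{h/2},X_h)$. Given $(X,\hat X)$, the law of $y_{k+1}$ is $\N(\hat X,\frac h2I_d)$, whose divergence from $\N(X,\frac h2I_d)$ is $|\hat X-X|^2/h$. Data processing, the chain rule and convexity yield
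\[
H_{k+1}\le H_{\nu_{h/2}}(X)+\frac{\|\hat X-X\|^2}h\le H_{\nu_{h/2}}(X)+\frac h4\,\E\,\cE_h(y_k)^2 .
\]
By~\eqref{eq:meanE}, $H_{k+1}\le\big(1-(1-7\zeta)\frac{\alpha h}4\big)H_k+(1+5\zeta)\frac{\alpha h}4F$. Iterating,
\begin{equation}\label{eq:Hk}
H_k\le e^{-\alpha hk/5}H_\nu(\rho_0)+\frac{1+5\zeta}{1-7\zeta}\,F .
\end{equation}

\noindent\emph{The output stage.}
Suppose the current point has divergence $H$ from $\nu_u$. By the chain rule, Theorem~\ref{thm:denoise} and~\eqref{eq:meanE}, after $\Den_u$ its divergence from $\nu_{u/2}$ is at most $H+2u(H+F)$. At the last level, $u=2^{-K}h\le h^{2p+1}$. By the chain rule, Lemma~\ref{lem:query} with $R=0$, and~\eqref{eq:meanD}, the final Gaussian step gives divergence at most $H+9u\,\E D_u^2\le H+h(H+F)$ from $\nu$.

The levels sum to at most $2h$, so $H_\nu(\rho_k)+F\le e^{5h}(H_k+F)$. Since $h\le\zeta=\gamma/100$, inserting~\eqref{eq:Hk} gives
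\[
H_\nu(\rho_k)\le2e^{-\alpha hk/5}H_\nu(\rho_0)+(1+\gamma)F .
\]
Finally, $(1+\gamma)\zeta\delta\le\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:l2}}\label{app:l2}

\begin{proof}[Proof of Theorem~\ref{thm:l2}, given Theorem~\ref{thm:denoise}]
Take $r=1$ and $u\le\frac1{32}$. We first apply an argument from~\cite{AMS94}. The function $g=|s-s_\nu|$ is $2$-Lipschitz. By Gaussian concentration, $\psi(t)=\log\E_{\nu^y_{0|u}}e^{tg^2}$ is finite in a neighborhood of $[0,1]$. LSI for $\nu^y_{0|u}$, applied to the density proportional to $e^{tg^2}$, gives $t\psi'-\psi\le16ut^2\psi'$. Thus $\psi(t)/t-16u\psi(t)$ is nonincreasing, and
\begin{equation}\label{eq:localL2}
\eps_u(y)^2=\psi(1)\le2\,\E[g(X_0)^2\mid X_u=y].
\end{equation}

Use Theorem~\ref{thm:denoise} with $\zeta=\frac12$ and $p=\lceil4/\gamma\rceil$. Let $\Theta=dB/(\alpha\delta)$ and $h=c_\gamma\Theta^{-\gamma/2}$, so that $h^{2p}\le c_\gamma\Theta^{-4}$. Let $K=\lceil2p\log_2(1/h)\rceil$ and $k=\lceil\frac4{\alpha h}\log(2B/\delta)\rceil$. The total cost is $O((k+K)h^{-1/2})=O_\gamma(\kappa\Theta^\gamma)$.

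Consider the ideal run, in which each $\Den_u$ is replaced by the kernel $\nu^y_{u/2|u}$ and the final Gaussian step by the kernel $\nu^y_{0|u}$. In this run every point at level $u$ has law at most $B\nu_u$. By Fact~\ref{fact:prox} and data processing, its output has $\chi^2$ divergence at most $Be^{-\alpha hk/2}$ from $\nu$, and hence total variation distance at most $\delta/4$.

By~\eqref{eq:localL2} and Fact~\ref{fact:standard}(d), $\E\,\cE_u^2\le B(16\eps_2^2+8h^{2p}d)$ along the ideal run. Up to the final Gaussian step, the chain rule bounds the KL divergence of the ideal path with respect to the actual path by
\[
\tfrac32(k+2)h\cdot B\,(16\eps_2^2+8h^{2p}d).
\]
By Lemma~\ref{lem:query} and Pinsker's inequality, the final step adds at most $6h^p\sqrt{Bd}$ in total variation. Since $(k+2)h=O(\alpha^{-1}\log(2B/\delta))$, another use of Pinsker's inequality gives the claim when $c_\gamma$ is small enough.
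\end{proof}

\section{Flows that preserve the posteriors}\label{app:flows}

This appendix involves only the true score. Fix $y$ and $u$, and write $D=D_u(y)$.

\subsection{Three vector fields}

Let $t_0=\frac12\log\frac43$ and $t_1=\frac12\log2$. For $t\ge t_0$ and $P\in\R^d$, define
\[
c=\sqrt u\,e^{-t},\qquad v=u-c^2,\qquad Y=y+cP,\qquad S=s_v(Y),\qquad G=\nabla_PS=c\,\nabla s_v(Y).
\]
Then $v\in[u/4,u)$, with $v=u/4$ at $t_0$ and $v=u/2$ at $t_1$. The matrix $G$ is symmetric, with operator norm at most $2c$. By Lemma~\ref{lem:deriv}, there are constants $C_k$ depending only on $k$ such that
\begin{equation}\label{eq:Sderiv}
|\nabla_P^k\langle w,S\rangle|\le C_k|w|\qquad\text{for all }k\ge1,\ w\in\R^d .
\end{equation}

Let $\pi_t$ be the law with density $\varphi=\nu_v(Y)/\nu_u(y)$ with respect to $\N(0,I_d)$. If $P\sim\pi_t$, then $Y\sim\nu^y_{v|u}$. We have $-\nabla\log\pi_t=V$, where $V=P-cS$, and $\frac12I_d\preceq\nabla V\preceq2I_d$. Let $\mu_t=\pi_t\otimes\N(0,I_d)$, a law for pairs $(P,Q)$. The adjoints of $\nabla_P$ and $\nabla_Q$ in $L^2(\mu_t)$ are
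\[
\nabla_P^*F=-\nabla_P\cdot F+V\cdot F,\qquad \nabla_Q^*F=-\nabla_Q\cdot F+Q\cdot F .
\]
We write $\cL=\nabla_P^*\nabla_P=-\Delta_P+V\cdot\nabla_P$, acting componentwise. On functions of the \emph{state} $(t,P,Q)$, define
\[
\cA=\nabla_Q^*\nabla_P-\nabla_P^*\nabla_Q,\qquad \cB=\nabla_Q^*G\nabla_P-\nabla_P^*G\nabla_Q,\qquad \cC=\partial_t-cS\cdot\nabla_P .
\]
Call a random state \emph{typical} if $t\ge t_0$ is deterministic and $(P,Q)\sim\mu_t$.

\begin{lemma}\label{lem:flows}
We have $\cC S=-\cL S$. The operators $\cA,\cB,\cC$ are vector fields, with flows
\[
\begin{array}{llll}
\cA: & \dot t=0, & \dot P=Q, & \dot Q=-P+cS,\\
\cB: & \dot t=0, & \dot P=\cA S, & \dot Q=\cC S,\\
\cC: & \dot t=1, & \dot P=-cS, & \dot Q=0 .
\end{array}
\]
For $\lambda>0$, the forward flows of $\cA$, $\cB$, $\cC$ and $\cC-\lambda\cB$ exist for all time and map typical states to typical states. Moreover,
\begin{equation}\label{eq:center}
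(\cC-\lambda\cB)\,(S+Q/\lambda)=-\lambda\,\cB S .
\end{equation}
\end{lemma}
\begin{proof}
Both $\nu_v$ and $\nabla\nu_v$ solve the heat equation $\partial_v=\frac12\Delta$. Since $\partial_tv=2c^2$ and $\partial_tc=-c$, both $\varphi$ and $\varphi S$ solve $\partial_t=\Delta_P-P\cdot\nabla_P$. Using $\nabla_P\log\varphi=cS$, we obtain
\begin{equation}\label{eq:pde}
\partial_t\pi_t=\nabla_P\cdot(\pi_t\,cS),\qquad \partial_tS=\Delta_PS+(2cS-P)\cdot\nabla_PS .
\end{equation}
The second equation says that $\cC S=-\cL S$.

The second-order terms in $\cA$ cancel, and those in $\cB$ cancel because $G$ is symmetric. What remains is $\cA=Q\cdot\nabla_P-V\cdot\nabla_Q$ and $\cB=GQ\cdot\nabla_P-(\cL S)\cdot\nabla_Q$. Since $\cA S=GQ$, these are the stated flows. Identity~\eqref{eq:center} follows from $\cC Q=0$ and $\cB Q=\cC S$.

By~\eqref{eq:Sderiv}, the fields are smooth with at most linear growth in $(P,Q)$, so the flows exist for all time. For a test function $g$, both $\cA g$ and $\cB g$ lie in the range of the adjoints, so they have mean zero under $\mu_t$. Together with the first equation in~\eqref{eq:pde}, this shows that $\mu_t$ satisfies the continuity equation of each flow.
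\end{proof}

\subsection{Regularity along the flows}

The next lemma shows that repeated differentiation along the flows costs no further power of $d$.

\begin{lemma}\label{lem:regular}
Let $F$ be obtained from $S$ or from $e^{-t}S$ by applying $m$ operators from $\{\cA,\cB,\cC\}$. Then $\|F\|_{L^2(\mu_t)}\le C_mD$ for all $t\ge t_0$, where $C_m$ depends only on $m$.
\end{lemma}
\begin{proof}
We work with tensor-valued functions of the state. A \emph{letter} is one of the following operations: $\nabla_P$ or $\nabla_Q$, which creates an index; $\nabla_P^*$ or $\nabla_Q^*$, which removes a chosen index; multiplication by $G$ on a chosen index; or a permutation of indices. An \emph{expression} is a finite sum of terms, each consisting of a product of letters applied to $S$, multiplied by a polynomial in $e^{-t}$ and $\sqrt u$. As a formula, an expression does not depend on $d$, $\nu$ or $y$. By~\eqref{eq:Sderiv}, expressions are smooth with polynomial growth, which justifies the integrations by parts below. The lemma follows from two claims.

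\medskip\noindent\emph{Claim 1: every expression has $L^2(\mu_t)$ norm at most $CD$, where $C$ depends only on the formula.}

Let $\|F\|_{(n)}=\sum_{j\le n}\|\nabla^jF\|_{L^2(\mu_t)}$, where $\nabla$ is the gradient in $(P,Q)$. By~\eqref{eq:moments} and~\eqref{eq:Sderiv}, $\|S\|_{(n)}\le C_nD$. It suffices to show that each letter $\mathsf L$ satisfies $\|\mathsf LF\|_{(n)}\le C_n\|F\|_{(n+1)}$. This is clear for gradients and permutations.

For $k\ge1$, by~\eqref{eq:Sderiv} the linear maps $w\mapsto\nabla^k\langle w,S\rangle$ and $w\mapsto\nabla^k\langle w,V\rangle$ have operator norm at most a constant depending on $k$, at every state. Applying such a map to one index of a tensor has the same operator norm. By the Leibniz rule, $\nabla^j(GF)$ is a sum of $2^j$ terms, each a map of the first kind applied to a derivative of $F$ of order at most $j$. This handles the letter $G$.

For $\nabla_P^*$, let $F_i$ be the slices of $F$ along the chosen index. Integration by parts gives
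\[
\E|\nabla_P^*F|^2=\sum_{i,j}\E\big[\langle\partial_{P_i}F_j,\partial_{P_j}F_i\rangle+\partial_{P_i}V_j\,\langle F_i,F_j\rangle\big]\le\E|\nabla F|^2+2\,\E|F|^2 .
\]
Also, $\nabla^j\nabla_P^*F-\nabla_P^*\nabla^jF$ is a sum of $2^j-1$ terms, each a map of the second kind applied to a derivative of $F$ of order less than $j$. This handles $\nabla_P^*$. The same argument with $Q$ in place of $V$ handles $\nabla_Q^*$.

\medskip\noindent\emph{Claim 2: $\cA$, $\cB$ and $\cC$ map expressions to expressions.}

For $\cA$ and $\cB$ this holds by definition. For $\cC$, we know that $\cC S=-\cL S$ and $\cC e^{-t}=-e^{-t}$. It remains to write the commutator of $\cC$ with each letter as a combination of products of letters. The field $\cC$ commutes with $\nabla_Q$, $\nabla_Q^*$ and permutations. Direct differentiation, using $\cC V=c\,\cL S$, gives
\[
[\cC,\nabla_P]=c\,G\nabla_P,\qquad [\cC,\nabla_P^*]=c\,\nabla_P^*G .
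\]
The commutator $[\cC,G]$ is multiplication by the matrix
\[
\cC G=\nabla_P\,\cC S+cG^2=-\cL G-G+2cG^2,
\]
where we used $\nabla_P\cL S=\cL G+(I_d-cG)G$. Finally, the product rule gives
\[
(\cL G)F=\cL(GF)+G\,\cL F-2\,\nabla_P^*(G\,\nabla_PF).
\]
In the last term, $G$ acts on the chosen index of $F$, and $\nabla_P^*$ removes the index created by $\nabla_P$. The right-hand side consists of products of letters applied to $F$.
\end{proof}

\subsection{Reduction to finite systems}

From now on $\theta\in(0,\frac14]$ is fixed, $\sigma$ is large, $u\le\sigma^{-2}$, and
\begin{equation}\label{eq:params}
J=\lceil\log^2\sigma\rceil,\qquad \lambda=\sqrt{2J}/\sigma,\qquad \beta=\sigma^{-1+\theta}.
\end{equation}
Thus $\sqrt u\le\lambda\le\beta\le\sigma^{-3/4}$. We write $\sigma^{-\infty}$ for a quantity that is $O(\sigma^{-k})$ for every $k$, with the same uniformity as $o(1)$. A coefficient is \emph{known} if it depends only on $(u,\sigma,\theta)$.

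\paragraph{Interpolation.}
Given an interval $[0,T]$ with $T\le J$, split it into $N$ equal blocks and place $m\ge2$ Gauss-Legendre nodes in each. Call the nodes $\tau_i$, and let $I\Phi=\sum_i\ell_i\,\Phi(\tau_i)$ be the blockwise Lagrange interpolant of a function $\Phi$. Then $|\ell_i|\le C_m$, $|\ell_i'(0)|\le C_mN/T$ and $\int\ell_i>0$.

Let $\Phi(\tau)$ be the value of $S$, $e^{-t}S$, $\cA S$, $\cB S$ or $\cC S$ at time $\tau$ along one of the four flows of Lemma~\ref{lem:flows}, started from a typical state. By Lemmas~\ref{lem:flows} and~\ref{lem:regular}, $\|\Phi^{(m)}(\tau)\|\le C_mD$ for all $\tau$. The interpolant reproduces polynomials of degree less than $m$. So Taylor's formula with integral remainder and Minkowski's inequality give
\begin{equation}\label{eq:interp}
\sup_\tau\|\Phi(\tau)-I\Phi(\tau)\|+\|\Phi'(0)-(I\Phi)'(0)\|\le C_m(T/N)^{m-1}D .
\end{equation}
Let $m=m(\sigma)$ tend to infinity so slowly that $m$ and these constants $C_m$ are at most $\log\sigma$. Let $N=\lceil J\sigma^{1/\sqrt m}\rceil$. Then the number of nodes is $\sigma^{o(1)}$, the block length is $o(1)$, and the right-hand side of~\eqref{eq:interp} is $\sigma^{-\infty}D$.

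\begin{definition}[System]\label{def:system}
Let $U_i$ be at most three random vectors, called the data. A system is a family of $n\le\sigma^{o(1)}$ random points $Y_j\sim\nu^y_{v_j|u}$, with known levels $v_j\in[u/4,u)$, such that, with $S_j=s_{v_j}(Y_j)$,
\begin{equation}\label{eq:system}
Y_j=\sum_iB_{ji}U_i+\sqrt u\,\Big(\sum_kA_{jk}S_k+R_j\Big).
\end{equation}
Here $A$ and $B$ are known, $|B_{ji}|\le2$, $\sum_k|A_{jk}|\le\beta\sigma^{o(1)}$, and $\|R_j\|\le\sigma^{-\infty}D$.
\end{definition}

\begin{lemma}[System for denoising]\label{lem:sysdenoise}
There are a vector $Z_0\sim\N(0,I_d)$, a system with data $(y,\sqrt uZ_0)$, known weights $w_k\ge0$ with $\sum_kw_k\le(1+o(1))\frac u2$, and a random vector $\bar X$ such that
\[
\Law(\bar X)*\N(0,\tfrac u6I_d)=\nu^y_{u/2|u},\qquad \Big\|\bar X-y-\sqrt{u/3}\,Z_0-\sum_kw_kS_k\Big\|\le u\,\sigma^{-\infty}D .
\]
\end{lemma}
\begin{proof}
Follow the flow of $\cC$ from $P_{t_0}\sim\pi_{t_0}$. By~\eqref{eq:moments}, $\|\dot P_t\|\le\sqrt u\,e^{-t}D$, so $P_t$ converges in $L^2$ to some $Z_0$. Since $\varphi\to1$ pointwise, $Z_0\sim\N(0,I_d)$. Thus
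\[
P_t=Z_0+\sqrt u\int_t^\infty e^{-t'}S\,dt' .
\]
Truncate the integral at $t_0+J$, which changes it by at most $e^{-J}D=\sigma^{-\infty}D$. Replace $e^{-t'}S$ by its interpolant on $[t_0,t_0+J]$. By~\eqref{eq:interp}, the points $Y=y+\sqrt u\,e^{-t}P_t$ at the nodes form a system.

Let $\bar X=y+\sqrt{u/3}\,P_{t_0}$. The same formula at $t=t_0$ gives the stated approximation. If the $k$-th node is at time $t^{(k)}$, its weight is $w_k=\frac u{\sqrt3}e^{-t^{(k)}}\int\ell_k>0$. These weights sum to at most $(1+o(1))\frac u{\sqrt3}e^{-t_0}=(1+o(1))\frac u2$.

Finally, $\bar X=\frac13y+\frac23Y_{t_0}$ with $Y_{t_0}\sim\nu^y_{u/4|u}$. By the Brownian bridge formula, the law of $X_{u/2}$ given $(X_{u/4},X_u)$ is $\N(\frac13X_u+\frac23X_{u/4},\frac u6I_d)$. This gives the claim about the law of $\bar X$.
\end{proof}

\begin{lemma}[System for centering]\label{lem:syscenter}
Let $X\sim\nu^y_{u/2|u}$ and $Z_1\sim\N(0,I_d)$ be independent. There are a system with data $(y,X,\sqrt uZ_1)$ and a vector $Z_2\sim\N(0,I_d)$, all functions of $(X,Z_1)$, and known weights $b_k$ with $\sum_k|b_k|\le\sigma^{-\theta+o(1)}$, such that
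\[
\Big\|s_{u/2}(X)+\frac{Z_1}\lambda+\sum_kb_kS_k-s_u(y)-\frac{Z_2}\lambda\Big\|\le\sigma^{-\infty}D .
\]
\end{lemma}
\begin{proof}
Let $P_*=\sqrt{2/u}\,(X-y)$. The state $(t_1,P_*,Z_1)$ is typical, and $S=s_{u/2}(X)$ there. We take interpolation nodes in three generations:
\begin{enumerate}
\item the nodes on the trajectory of $\cC-\lambda\cB$ of duration $J$ from $(t_1,P_*,Z_1)$;
\item the nodes on the trajectory of $\cB$ of duration $\beta$ from each node of generation 1;
\item the nodes on the trajectories of $\cA$ and of $\cC$ of duration $1$ from each node of generations 1 and 2.
\end{enumerate}
There are $\sigma^{o(1)}$ nodes, and all are typical states by Lemma~\ref{lem:flows}. Let $v_k,Y_k,S_k$ be the values of $v,Y,S$ at these nodes. Write $\Lin(b)$ for the class of random vectors $\sum_ka_kS_k+R$ with known coefficients, $\sum_k|a_k|\le b\,\sigma^{o(1)}$ and $\|R\|\le\sigma^{-\infty}D$.

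By the derivative bound in~\eqref{eq:interp}, $\cA S$ and $\cC S$ lie in $\Lin(1)$ at every node of generations 1 and 2. Likewise $\cB S$ lies in $\Lin(1/\beta)$ at every node of generation 1.

We now integrate the equations of motion, replacing each integrand by its interpolant. In generation 1 we have $\dot P=-cS-\lambda\cA S$ and $\dot Q=-\lambda\cC S$, so the increments of $P$ and $Q$ lie in $\Lin(\lambda)\subset\Lin(\beta)$. In generation 2 we have $\dot P=\cA S$ and $\dot Q=\cC S$ for a time at most $\beta$, so the increments lie in $\Lin(\beta)$. In generation 3, the increment of $P$ along $\cC$ lies in $\Lin(\sqrt u)$. Along $\cA$,
\[
P(\tau)=P(0)\cos\tau+Q(0)\sin\tau+c\int_0^\tau\sin(\tau-\tau')\,S\,d\tau',
\]
and the last term lies in $\Lin(\sqrt u)$. So at every node $P-P_*\cos\tau-Z_1\sin\tau\in\Lin(\beta)$ for some known $\tau\in[0,1]$. Since $Y=y+\sqrt u\,e^{-t}P$ and $e^{-t}\le1/\sqrt2$, the points $Y_k$ form a system.

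Let $S_{\mathrm{end}}$ and $Z_2$ be the values of $S$ and $Q$ at the end of the trajectory of $\cC-\lambda\cB$. That state is typical, so $Z_2\sim\N(0,I_d)$ and $\E S_{\mathrm{end}}=s_u(y)$. The Poincar\'e inequality for $\pi_{t_1+J}$ and the bound $2c$ on $G$ give $\|S_{\mathrm{end}}-s_u(y)\|\le3e^{-J}\sqrt d$. Integrating~\eqref{eq:center} along the trajectory,
\[
S_{\mathrm{end}}+\frac{Z_2}\lambda=s_{u/2}(X)+\frac{Z_1}\lambda-\lambda\int_0^J\cB S\,d\tau .
\]
By~\eqref{eq:interp}, the last term lies in $\Lin(\lambda/\beta)$, and $\lambda/\beta=\sigma^{-\theta+o(1)}$.
\end{proof}

\section{Proofs of Proposition~\ref{prop:routine} and Theorem~\ref{thm:denoise}}\label{app:routine}

Suppose a score routine $\mathsf M$ of order $\omega$ is given. We use the parameters~\eqref{eq:params} with
\[
\theta=\frac1{2\omega+4},\qquad \sigma_1=\sigma^{1-2\theta}\ge\sqrt\sigma .
\]
These choices ensure that
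\begin{equation}\label{eq:exponents}
\beta\sigma_1=\sigma^{-\theta},\qquad \beta\sigma_1^{-\omega}\le\sigma^{-\omega-\theta}.
\end{equation}
Fix $y$ and $u\le\sigma^{-2}$, and write $\eps=\eps_u(y)$ and $D=D_u(y)$. We may assume $\eps<\infty$.

\subsection{Computing with noisy copies}

Let $\cF$ be a $\sigma$-field generated by finitely many random vectors, and let $U_1,\dots,U_n$ be $\cF$-measurable. We say that $\hat U_1,\dots,\hat U_n$ are \emph{copies} of the $U_j$, with \emph{noises} $\tau_j\ge0$ and \emph{errors} $\Delta_j$, if
\[
\|\hat U_j-U_j-\tau_j\xi_j\|\le\Delta_j
\]
for standard Gaussian vectors $\xi_j$ that are independent of each other and of $\cF$. The algorithm holds only the $\hat U_j$. The other variables belong to the analysis, for which we may enlarge the probability space. We always require the independence jointly over all copies currently held.

\begin{lemma}\label{lem:rules}
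Each of the following operations replaces its input copies by new ones, and leaves all other copies valid.
\begin{enumerate}
\item[(a)] Let $(M_{jk})$ be a known matrix. From copies of $U_k$ with noises $\tau_k$ and errors $\Delta_k$, we can form copies of $\sum_kM_{jk}U_k$ with errors $\sum_k|M_{jk}|\Delta_k$ and any prescribed noises $\tau_j'\ge(\sum_{i,k}M_{ik}^2\tau_k^2)^{1/2}$.
\item[(b)] Let $v\in[u/4,u)$, let $Y\sim\nu^y_{v|u}$ be $\cF$-measurable, and let $\sigma'\in\{\sigma_1,\sigma\}$. From a copy of $Y$ with noise at most $a(\sigma')\sqrt v$ and error $\sqrt u\,\Delta$, one call to $\mathsf M_{v,\sigma'}$ gives a copy of $s_v(Y)$ with noise $\sigma'$ and error
\[
(1+o(1))\,\eps+\sigma^{o(1)}\big((\sigma')^{-\omega}D+\Delta\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The matrix $\Sigma=\mathrm{diag}((\tau_j')^2)-M\,\mathrm{diag}(\tau_k^2)\,M^\top$ is positive semidefinite, because the operator norm of the subtracted matrix is at most its trace. Form $\sum_kM_{jk}\hat U_k$ and add a fresh Gaussian with covariance $\Sigma\otimes I_d$.

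(b) By (a), raise the noise to exactly $a(\sigma')\sqrt v$. Let $\mathcal G$ be generated by $\cF$ and the Gaussians $\xi_j$ of all other copies. Given $\mathcal G$, the point $Y$ is fixed and the Gaussian of its copy is still standard. So the conditional law of the input is at distance $\sqrt v\,\Delta_{\mathcal G}$ in $W_2$ from $\N(Y,a(\sigma')^2vI_d)$, where $\|\Delta_{\mathcal G}\|\le2\Delta$.

The call uses fresh randomness, and $v\le(\sigma')^{-2}$. Hence~\eqref{eq:routine} applies to this conditional law. Given $\mathcal G$, couple the output optimally with $s_v(Y)+\sigma'\xi'$, where $\xi'$ is standard Gaussian. The coupling can be chosen measurably by~\cite[Corollary~5.22]{Vil09}. Then $\xi'$ is independent of $\mathcal G$, as required. Now take $L^2$ norms in~\eqref{eq:routine}. We have $\|\eps_v(Y)\|\le\eps$ by Lemma~\ref{lem:dv}, and $\|D_v(Y)\|\le2D$ by~\eqref{eq:moments}.
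\end{proof}

Taking $M$ to be a column of $n$ ones in (a) turns one copy into $n$ copies, with the same error and $\sqrt n$ times the noise. This is the Gaussian cloning device used in average-case reductions; see~\cite{BBH18}.

\subsection{Solving a system}

\begin{lemma}\label{lem:solve}
Consider either system from Appendix~\ref{app:flows}, with $\cF$-measurable points and data, and let $\sigma'\in\{\sigma_1,\sigma\}$. There is $a_1\ge\sigma^{-o(1)}$, depending only on $\sigma$ and $\omega$, with the following property. From copies of the data with noises at most $a_1\sqrt u$ and errors $\sqrt u\,\Delta$, we can compute, at cost $\sigma^{o(1)}$, copies of $S_1,\dots,S_n$ with noise $\sigma'$ and errors
\[
(1+o(1))\,\eps+\sigma^{o(1)}\big((\sigma')^{-\omega}D+\Delta\big).
\]
\end{lemma}
\begin{proof}
Let $\bar a=\frac12\min\{a(\sigma),a(\sigma_1)\}$, so that noise $\bar a\sqrt u$ is admissible in Lemma~\ref{lem:rules}(b). Let $i_*=\lceil\log\sigma\rceil$ and $a_1=\bar a/(5\sqrt{n(i_*+1)})$. Clone the data into $i_*+1$ sets, one for each round below. In Lemma~\ref{lem:rules}(a) with the matrix $B$, one set contributes at most $12n(i_*+1)a_1^2u\le\frac12\bar a^2u$ to the squared noise.

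In round $0$, form copies of $\sum_iB_{ji}U_i$ with noise $\bar a\sqrt u$. By~\eqref{eq:system} and $\|S_k\|\le D$, these are copies of the $Y_j$ with errors $\sqrt u\,\Delta_0$, where $\Delta_0\le6\Delta+D$.

Suppose round $i$ has produced copies of the $Y_j$ with noise $\bar a\sqrt u$ and errors $\sqrt u\,\Delta_i$. Apply Lemma~\ref{lem:rules}(b) to each in turn, with output noise $\sigma_1$. Insert the results and a new set of data into~\eqref{eq:system}, omitting $R_j$. By~\eqref{eq:exponents}, the copies of the $S_k$ contribute squared noise at most $u\,\sigma^{-2\theta+o(1)}\le\frac12\bar a^2u$. So Lemma~\ref{lem:rules}(a) gives new copies of the $Y_j$ with noise $\bar a\sqrt u$, and
\[
\Delta_{i+1}\le6\Delta+\sigma^{-\infty}D+\beta\sigma^{o(1)}\big(\eps+\sigma_1^{-\omega}D+\Delta_i\big).
\]
The coefficient of $\Delta_i$ is at most $\sigma^{-1/2}$. By~\eqref{eq:exponents},
\[
\Delta_{i_*}\le7\Delta+\sigma^{-3/4+o(1)}\eps+\sigma^{-\omega}D .
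\]
Finish by applying Lemma~\ref{lem:rules}(b) to each point with output noise $\sigma'$. There are $\sigma^{o(1)}$ calls and linear operations in total, each of cost $\sigma^{o(1)}$.
\end{proof}

\subsection{One noise level}

\begin{lemma}\label{lem:level}
There are $a_2\in[\sigma^{-o(1)},1]$ and a procedure of cost $\sigma^{o(1)}$, neither depending on $y$, with the following property. On any input $\hat Y$ with $W_2(\hat Y,\N(y,a_2^2uI_d))\le\sqrt u\,\Delta$, it returns a pair $(\hat X,\hat W)$ such that:
\begin{enumerate}
\item[(a)] $W_2(\hat X,\nu^y_{u/2|u})\le\Lambda$, and the KL divergence between these laws is at most $6\Lambda^2/u$ in both directions, where
\[
\Lambda=\frac u2\Big((1+o(1))\,\eps+\sigma^{o(1)}\sigma_1^{-\omega}D\Big)+2\sqrt u\,\Delta .
\]
\item[(b)] Both $3\Lambda/\sqrt u$ and $W_2\big(s_{u/2}(\hat X)+\hat W,\ \N(s_u(y),\frac{\sigma^2}JI_d)\big)$ are at most
\[
E=\sigma^{-\theta+o(1)}\big(\eps+\sigma^{-\omega}D\big)+\sigma^{o(1)}\Delta .
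\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a_1\le\frac1{10}$ be valid in Lemma~\ref{lem:solve} for both systems, and let $a_2=a_1/\sqrt3$.

\medskip\noindent\emph{Denoising.}
Realize the variables of Lemma~\ref{lem:sysdenoise} independently of the input, and let them generate $\cF$. Of these, the algorithm uses only $Z_0$, which is a fresh standard Gaussian. It is a copy of itself with zero noise and zero error. By an optimal coupling, $\hat Y$ is a copy of $y$ with noise $a_2\sqrt u$ and error $\sqrt u\,\Delta$. Clone it into three copies with noise $a_1\sqrt u$.

Use the first clone in Lemma~\ref{lem:solve}, with $\sigma'=\sigma_1$. Use the second in Lemma~\ref{lem:rules}(a) to form a copy of $y+\sqrt{u/3}\,Z_0+\sum_kw_kS_k$ with noise $\sqrt{u/12}$. This is allowed because $a_1^2u+u^2\sigma_1^2\le u(\frac1{100}+\sigma^{-4\theta})\le\frac u{12}$. The weights $w_k$ are nonnegative and sum to at most $(1+o(1))\frac u2$. So the result is a copy of $\bar X$ with error $\Lambda$. Call its Gaussian $\xi$.

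Obtain $\hat X$ by adding $\sqrt{u/12}\,\xi'$, where $\xi'$ is a fresh standard Gaussian. Put $X=\bar X+\sqrt{u/12}\,(\xi+\xi')$. Then $X\sim\nu^y_{u/2|u}$ and $\|\hat X-X\|\le\Lambda$. Given everything except $\xi'$, both $\hat X$ and $X$ are Gaussian with covariance $\frac u{12}I_d$. Joint convexity therefore bounds both KL divergences by $6\Lambda^2/u$. This proves (a). The bound on $3\Lambda/\sqrt u$ in (b) follows from $\sqrt u\le\beta$ and~\eqref{eq:exponents}.

\medskip\noindent\emph{Centering.}
Draw a fresh $Z_1\sim\N(0,I_d)$, and replace $\cF$ by the $\sigma$-field generated by $(X,Z_1)$. The Gaussian of the third clone is independent of the old $\cF$ and of $(\xi,\xi',Z_1)$ jointly, so that clone is still a copy of $y$. Also, $\hat X$ is now a copy of $X$ with zero noise and error $\Lambda$. We thus hold copies of the data of Lemma~\ref{lem:syscenter}, with errors at most $\Lambda$.

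Apply Lemma~\ref{lem:solve} with $\sigma'=\sigma$. Then let $\hat W$ be a copy of $Z_1/\lambda+\sum_kb_kS_k$ with noise $1/\lambda$, and call its Gaussian $\xi''$. This is allowed because $\sigma\sum_k|b_k|\le\sigma^{1-\theta+o(1)}\le1/\lambda$. By Lemma~\ref{lem:syscenter}, and since $s_{u/2}$ is $2$-Lipschitz,
\[
\Big\|s_{u/2}(\hat X)+\hat W-s_u(y)-\frac{Z_2+\xi''}\lambda\Big\|\le2\Lambda+\sigma^{-\infty}D+\sigma^{-\theta+o(1)}\Big(\eps+\sigma^{-\omega}D+\frac\Lambda{\sqrt u}\Big).
\]
The right-hand side has the form $E$. The vector $Z_2$ is $\cF$-measurable and $\xi''$ is independent of $\cF$. So $(Z_2+\xi'')/\lambda$ is a centered Gaussian with covariance $\frac2{\lambda^2}I_d=\frac{\sigma^2}JI_d$. This proves (b).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:routine}}

\begin{proof}
\emph{Order zero.} Take $a(\sigma)=1$ and $\mathsf M_{u,\sigma}(\hat Y)=s(\hat Y+\sqrt u\,z)+\sigma z'$, with fresh standard Gaussians $z,z'$. Lemma~\ref{lem:query} with $R=\sqrt d+\Delta$ bounds the left-hand side of~\eqref{eq:routine} by $\eps_u(y)+6D_u(y)+3\Delta$.

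\medskip\noindent\emph{From order $\omega$ to order $\omega+\theta$.}
The new routine has input noise parameter $a_2$. Let $u_j=2^{-j}u$. Apply Lemma~\ref{lem:level} at level $u_0$ to the input, obtaining $(\hat X_1,\hat W_1)$. For $j=1,\dots,J-1$, apply it at level $u_j$ to a fresh draw from $\N(\hat X_j,a_2^2u_jI_d)$, obtaining $(\hat X_{j+1},\hat W_{j+1})$. Return
\[
O=s\big(\hat X_J+\sqrt{u_J}\,z\big)+\sum_{j=1}^J\hat W_j .
\]
The cost is $\sigma^{o(1)}$.

For the analysis put $\hat X_0=y$. For $j\ge1$, we apply Lemma~\ref{lem:level} conditionally on the earlier stages, with the actual point $\hat X_j$ as its center and with $\Delta=0$. This is why we needed the lemma for every center: an error made at a coarse level is never divided by the scale of a finer level. Define
\[
e_j=\|\eps_{u_j}(\hat X_j)\|,\qquad d_j=\|D_{u_j}(\hat X_j)\|,\qquad g_j=e_j+\sigma^{-\omega}d_j .
\]
Let $E_j$ be the $L^2$ norm of the bound $E$ at level $u_j$. Then
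\[
E_j\le\sigma^{-\theta+o(1)}g_j+\sigma^{o(1)}\Delta\,\mathbf 1_{j=0}.
\]
Lemma~\ref{lem:dv}, the KL bound in Lemma~\ref{lem:level} and $r\ge1$ give $e_{j+1}\le e_j+E_j$. The $W_2$ bound in Lemma~\ref{lem:level}, together with~\eqref{eq:moments} and Lemma~\ref{lem:deriv}, gives $d_{j+1}\le(1+2/\sigma)d_j+E_j$. Hence
\[
g_{j+1}\le\big(1+\sigma^{-\theta+o(1)}\big)g_j+\sigma^{o(1)}\Delta\,\mathbf 1_{j=0}.
\]
Since $J=\sigma^{o(1)}$, we get $g_j\le2g_0+\sigma^{o(1)}\Delta$ for all $j\le J$. Therefore
\[
\bar E:=\sum_{j<J}E_j\le\sigma^{-\theta+o(1)}\big(\eps+\sigma^{-\omega}D\big)+\sigma^{o(1)}\Delta,\qquad e_J\le\eps+\bar E,\qquad d_J\le2(D+\bar E).
\]

Let $T_j=s_{u_j}(\hat X_j)+\sum_{1\le i\le j}\hat W_i$, so that $T_0=s_u(y)$. Lemma~\ref{lem:level}(b), applied conditionally on the earlier stages and then averaged, gives
\[
W_2\big(T_{j+1},\ \Law(T_j)*\N(0,\tfrac{\sigma^2}JI_d)\big)\le E_j .
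\]
Convolution does not increase $W_2$, so $W_2(T_J,\N(s_u(y),\sigma^2I_d))\le\bar E$. By Lemma~\ref{lem:query} with center $\hat X_J$ and $R=0$, we have $\|O-T_J\|\le e_J+6\sqrt{u_J}\,d_J$. Since $u_J\le2^{-J}=\sigma^{-\infty}$,
\[
W_2\big(O,\N(s_u(y),\sigma^2I_d)\big)\le\eps+3\bar E+\sigma^{-\infty}D\le(1+o(1))\,\eps+\sigma^{o(1)}\big(\sigma^{-\omega-\theta}D+\Delta\big).
\]
This is~\eqref{eq:routine} with order $\omega+\theta$. The sequence defined by $\omega_0=0$ and $\omega_{i+1}=\omega_i+1/(2\omega_i+4)$ is unbounded, so any given order is exceeded after finitely many steps.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:denoise}}

\begin{proof}
By Proposition~\ref{prop:routine}, fix a score routine of order $\omega\ge4p+2$. Let $\sigma=h^{-1/2}$, so that $u\le\sigma^{-2}$. The procedure $\Den_u(y)$ draws $\hat Y\sim\N(y,a_2^2uI_d)$ and returns the point $\hat X$ of Lemma~\ref{lem:level}. Here $\Delta=0$.

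Choose $h_0$ small enough in terms of $p$ and $\zeta$. Then the cost $\sigma^{o(1)}$ is at most $h^{-\zeta}$, the factor $1+o(1)$ is at most $1+\zeta$, and $\sigma^{o(1)}\sigma_1^{-\omega}\le\sigma^{-2p-1+o(1)}\le h^p$. Thus $\Lambda\le\frac u2\cE_u(y)$ and $6\Lambda^2/u\le\frac32u\,\cE_u(y)^2$. Both claims follow from Lemma~\ref{lem:level}(a).
\end{proof}

\end{document}
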